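# Sharp Stability Bounds for Distributionally Robust Chance Constraints with Expandable Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu and Zhang proved that a program with a distributionally robust chance constraint is stable under approximation of its ambiguity set, provided that the robust probability function is continuous and some optimal solution is a limit of strictly feasible points. Their theorem gives no rate. We work instead with an expansion condition that involves no distribution. It holds, for example, for constraints that are convex in the decision, uniformly Lipschitz in the uncertainty, and have a uniform Slater point in a convex decision set. Under this condition, and for a Lipschitz objective, we bound the errors in the feasible set and the optimal value by an isoperimetric modulus of the ambiguity set. For total variation perturbations, the worst-case error over normalized programs equals this modulus. We then show that the modulus is at most linear, at every risk level, for tight ambiguity sets on a convex support that are given by convex moment conditions, by a Wasserstein ball of positive radius, or by a strictly feasible combination of the two. For these sets the expansion condition yields Lipschitz error bounds, even if the feasible set is nonconvex and the robust probability function is discontinuous.

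**Key words.** Distributionally robust chance constraint, quantitative stability, isoperimetric inequality, moment conditions, Wasserstein ball

## 1 Introduction

We study the following mathematical program with distributionally robust chance constraint:

$$
\text{(MPDRCC)}\qquad\begin{array}{ll}\min\limits_x & f(x)\\ \text{s.t.} & x\in X,\\ & v(x):=\inf\limits_{P\in\mathcal P}P(g(x,\xi)\le0)\ge1-\beta .\end{array}\tag{1.1}
$$

Here $X\subset\mathbb R^n$ is compact, $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^k\to\mathbb R^m$ are continuous, and $\beta\in(0,1)$. The ambiguity set $\mathcal P$ is a nonempty set of Borel probability measures on a closed set $\Xi\subset\mathbb R^k$. In practice $\mathcal P$ is replaced by a set $\mathcal P_N$ built from data, and one needs to know how far the feasible set $\mathcal F$, the optimal value $\vartheta$ and the solution set $S$ move as a result.

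When $\mathcal P$ is a singleton, the quantitative theory goes back to Römisch and Schultz [19] and Henrion and Römisch [9, 10]. It rests on metric regularity of the chance constraint, which is verified through generalized concavity of the distribution or through conditions on its density. Tian and Royset [22] obtain rates for a relaxed problem under assumptions on metric subregularity and Minkowski content.

For general ambiguity sets, the basic result is due to Guo, Xu and Zhang [7, Theorem 4.3]. They assume that $\mathcal P_N$ converges to $\mathcal P$ in a pseudo metric within a weakly compact set, that $v$ is continuous, and that

$$
\operatorname{cl}\mathcal F^s\cap S\ne\emptyset,\qquad\text{where }\mathcal F^s:=\{x\in X:v(x)>1-\beta\}.\tag{1.2}
$$

They conclude that the optimal values converge, and that the deviations of the perturbed feasible and solution sets from $\mathcal F$ and $S$ tend to zero.

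Sun, Zhang and Chen [21] give a convergence analysis without continuity of $v$. Cherukuri and Hota [4] treat shrinking Wasserstein balls under (1.2), and Jiang and Peng [11] study statistical robustness and discretization. For a related model, Lei and Mehrotra [14] derive a rate by assuming bounded densities and Lipschitz dependence of the optimal value on the risk level. In special cases (1.1) has a convex reformulation [8, 23], to which convex perturbation theory can be applied.

Outside such special cases, a regularity property like (1.2) is usually assumed. It is hard to check, because it concerns the unknown set $S$ and the value function of an infinite-dimensional problem. Our aim is to derive it, in quantitative form, from two separate properties, one of $g$ and one of $\mathcal P$. The second turns out to hold automatically for the common moment and Wasserstein models. To our knowledge, the following results are new.

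- **Growth of the robust probability function.** We prove a linear isoperimetric inequality, at every risk level, for tight ambiguity sets on a convex support that are described by convex expectation constraints (Theorem 3.1). Strict feasibility is required only of the constraints that couple $\xi$ to a reference variable. We find sharp constants for convex moment sets and Wasserstein balls (Theorems 3.2 and 3.3).

- **Stability of MPDRCC (1.1).** Under an expansion condition on $g$, we obtain error bounds for the feasible set in both directions and, for Lipschitz $f$, for the optimal value and solutions (Theorem 4.1). Prokhorov convergence of $\mathcal P_N$ may replace convergence in the pseudo metric. For the ambiguity sets above, the bounds for the feasible set and the optimal value are linear (Corollary 4.1).

- **Optimality.** For every $\mathcal P$, the isoperimetric modulus is exactly the worst-case error under total variation perturbations, taken over normalized programs satisfying the expansion condition. That condition is in turn necessary for a feasible-set bound valid for all ambiguity sets (Theorem 4.2). We also characterize the tight ambiguity sets for which all programs satisfying it are stable (Theorem 4.3).

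The expansion condition is not implied by the hypotheses of [7], and all our rates require it. The theorem of [7] for arbitrary $g$ is recovered in Proposition 4.1.

We write $\|\cdot\|$ for the Euclidean norm, $d(x,A)$ for the distance from $x$ to $A$, $\mathbb D(A,B):=\sup_{x\in A}d(x,B)$ and $\mathbb H(A,B):=\max\{\mathbb D(A,B),\mathbb D(B,A)\}$. By convention, $d(x,\emptyset)=\inf\emptyset=\infty$ and $\mathbb D(\emptyset,B)=0$.

## 2 Preliminaries

### 2.1 Isoperimetric modulus

For a closed set $A\subset\Xi$ and $r\ge0$, let

$$
A^r:=\{\xi\in\Xi:d(\xi,A)\le r\},\qquad R(A):=\sup_{P\in\mathcal P}P(\Xi\setminus A).\tag{2.3}
$$

Note that $(A^r)^s\subset A^{r+s}$. We write $R_{\mathcal Q}$ when $\mathcal P$ is replaced by $\mathcal Q$. The set $\mathcal P$ is *tight* if $R(K)$ can be made arbitrarily small with $K$ compact.

The *safe set* of a decision $x$ is $H(x):=\{\xi\in\Xi:g(x,\xi)\le0\}$. The chance constraint in (1.1) then reads $R(H(x))\le\beta$.

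**Definition 2.1 (Isoperimetric modulus)** *For $0<a\le b<1$, let*

$$
\omega(a,b):=\inf\{r\ge0:\ R(A^r)\le a\text{ for every closed }A\subset\Xi\text{ with }R(A)\le b\}.\tag{2.4}
$$

*For $0\le\delta<\min\{\beta,1-\beta\}$, let*

$$
\omega_\beta(\delta):=\max\{\omega(\beta-\delta,\beta),\ \omega(\beta,\beta+\delta)\}.
$$

*We say that $\mathcal P$ has a gap at $\beta$ if $R(A)=R(A^s)=\beta$ for some closed $A$ and some $s>0$.*

For a single measure, (2.4) is essentially Gromov's separation distance [6]. Since $\Xi\setminus A^r$ is the increasing union of the sets $\Xi\setminus A^s$ as $s\downarrow r$, a finite infimum in (2.4) is attained. Thus

$$
R(A)\le b\ \text{ and }\ \omega(a,b)\le r<\infty\quad\Longrightarrow\quad R(A^r)\le a.\tag{2.5}
$$

### 2.2 Pseudo metric, Prokhorov metric and total variation metric

The pseudo metric of [7] is $\sup_{x\in X}|P(H(x))-Q(H(x))|$. It is dominated by the total variation metric, which we normalize as $\sup_B|P(B)-Q(B)|$. We denote the Hausdorff distances under the pseudo metric, the total variation metric and the Prokhorov metric by $\mathscr H$, $\mathbb H_{TV}$ and $\mathbb H_{Pr}$. The following notion covers all three.

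**Definition 2.2** *A nonempty set $\mathcal Q$ of probability measures on $\Xi$ is an $(r,\delta)$-approximation of $\mathcal P$ if, for all $x\in X$,*

$$
R(H(x)^r)\le R_{\mathcal Q}(H(x))+\delta,\tag{2.6}
$$

$$
R_{\mathcal Q}(H(x))\le R(A)+\delta\quad\text{for every closed }A\text{ with }A^r\subset H(x).\tag{2.7}
$$

This property is preserved when $r$ or $\delta$ increases.

**Lemma 2.1** *(i) If $\mathscr H(\mathcal Q,\mathcal P)\le\delta$, then $\mathcal Q$ is a $(0,\delta)$-approximation of $\mathcal P$.*

*(ii) Suppose that every member of either set has a coupling $(\xi,\xi')$ with a member of the other such that $\Pr(\|\xi-\xi'\|>r)\le\delta$. Then $\mathcal Q$ is an $(r,\delta)$-approximation of $\mathcal P$. This applies whenever $r=\delta>\mathbb H_{Pr}(\mathcal Q,\mathcal P)$.*

**Proof.** In case (i) we have $|R(H(x))-R_{\mathcal Q}(H(x))|\le\delta$ for all $x$, which gives both inequalities.

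In case (ii), $\Pr(\xi\notin A^r)\le\Pr(\xi'\notin A)+\delta$ for every closed $A$, and the same holds with $\xi$ and $\xi'$ exchanged. Taking suprema gives (2.6) and (2.7). Finally, by Strassen's theorem [20], two measures at Prokhorov distance less than $\epsilon$ have a coupling with $\Pr(\|\xi-\xi'\|>\epsilon)\le\epsilon$. ■

### 2.3 Expansion condition

**Definition 2.3** *The expansion condition holds on $U\subset X$, with constants $\kappa>0$ and $r_0\in(0,\infty]$, if for every $x\in U$ and every finite $r\in[0,r_0]$ there is $x'\in X$ with*

$$
\|x'-x\|\le\kappa r\qquad\text{and}\qquad H(x)^r\subset H(x').\tag{2.8}
$$

*It holds globally if $U=X$ and $r_0=\infty$. It holds near $S$ if $U$ is a neighbourhood of $S$ in $X$.*

The condition follows from standard constraint qualifications for the deterministic inequalities $g(\cdot,\xi)\le0$. The argument for part (i) below is that of Robinson's error bound [16].

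**Proposition 2.1 (Sufficient conditions for expansion)** *Let $X$ be convex, and let the functions $g_i(x,\cdot)$, $x\in X$, be Lipschitz on $\Xi$ with a common constant $L_g>0$.*

*(i) Suppose that each $g_i(\cdot,\xi)$ is convex, and that some $x_0\in X$ satisfies $g_i(x_0,\xi)\le-\sigma<0$ for all $i$ and $\xi\in\Xi$. Then the expansion condition holds globally with any positive $\kappa\ge L_g\operatorname{diam}(X)/\sigma$.*

*(ii) Suppose that $\Xi$ is compact and $\nabla_xg$ exists and is continuous. Suppose that for each $\bar x\in S$ there is $y\in X$ such that $\nabla_xg_i(\bar x,\xi)^T(y-\bar x)<0$ whenever $\xi\in H(\bar x)$ and $g_i(\bar x,\xi)=0$. Then the expansion condition holds near $S$.*

**Proof.** For $\xi\in H(x)^r$ we have $g_i(x,\xi)\le L_gr$ for all $i$.

Part (i). Take $x'=(1-t)x+tx_0$ with $t=L_gr/(\sigma+L_gr)$. On $H(x)^r$ we get $g_i(x',\xi)\le(1-t)L_gr-t\sigma=0$.

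Part (ii). Fix $\bar x\in S$ and the corresponding $y$. By compactness there is $\epsilon>0$ such that $\nabla_xg_i(u,\xi)^T(y-x)\le-\epsilon$ whenever

$$
\|u-\bar x\|\le\epsilon,\quad\|x-\bar x\|\le\epsilon,\quad\max_jg_j(\bar x,\xi)\le\epsilon,\quad g_i(\bar x,\xi)\ge-\epsilon .
$$

Let $x$ be close to $\bar x$, let $r$ be small, and put $x'=x+(L_gr/\epsilon)(y-x)\in X$. By uniform continuity, every $\xi\in H(x)^r$ satisfies $\max_jg_j(\bar x,\xi)\le\epsilon$. If $g_i(\bar x,\xi)\ge-\epsilon$, the mean value theorem gives $g_i(x',\xi)\le L_gr-L_gr=0$. Otherwise $g_i(x',\xi)\le0$ by uniform continuity. Finitely many such neighbourhoods cover the compact set $S$. ■

Neither case requires $\mathcal F$ to be convex or $v$ to be continuous.

### 2.4 Problem setup

The approximate problem is

$$
(\text{MPDRCC}_N)\qquad\min\{f(x):\ x\in X,\ R_{\mathcal P_N}(H(x))\le\beta\}.\tag{2.9}
$$

We denote its feasible set, optimal value and solution set by $\mathcal F_N$, $\vartheta_N$ and $S_N$. For a general ambiguity set $\mathcal Q$ we write $\mathcal F(\mathcal Q)$ and $\vartheta(\mathcal Q)$.

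By Fatou's lemma, each function $P(H(\cdot))$ is upper semicontinuous, so all feasible sets and solution sets are compact. We assume throughout that $\mathcal F\ne\emptyset$. We call $\{\mathcal P_N\}$ an *approximating sequence* if $\mathcal P_N$ is an $(r_N,\delta_N)$-approximation of $\mathcal P$ with $r_N\to0$ and $\delta_N\to0$.

## 3 Growth of the robust probability function

A single distribution can have a gap: take two atoms with masses $\beta$ and $1-\beta$. Moment sets and Wasserstein balls can contain many distributions with a gap, so their modulus cannot be bounded one member at a time. We use instead the freedom to pass from one member to another.

### 3.1 Convexly constrained ambiguity sets

Let $\Xi$ be convex and let $\nu$ be a probability measure on $\mathbb R^l$. Let $\phi_i:\Xi\to\mathbb R$, $i\in I$, be an arbitrary family of continuous convex functions. Let $\psi_j:\mathbb R^l\times\Xi\to\mathbb R$, $j\in J$, be finitely many continuous functions that are convex in the second argument. A random pair $(\zeta,\xi)$ in $\mathbb R^l\times\Xi$ is *admissible* if

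$$
\zeta\sim\nu,\qquad\mathbb E[\phi_i(\xi)]\le0\quad(i\in I),\qquad\mathbb E[\psi_j(\zeta,\xi)]\le0\quad(j\in J).\tag{3.10}
$$

The expectations must be well defined, and the value $-\infty$ is allowed.

**Definition 3.1** *The set $\mathcal P$ is convexly constrained if it consists of the laws of $\xi$ over all admissible pairs, and some admissible pair $(\zeta,\xi^0)$ satisfies $\mathbb E[\psi_j(\zeta,\xi^0)]<0$ for all $j\in J$.*

The format is close to the scenario-wise ambiguity sets of [3]. No qualification is imposed on the $\phi_i$, so affine equality constraints are allowed. The main examples are the following.

- *Convex moment sets*, for which $J=\emptyset$. They include the mean-absolute deviation and Chebyshev sets of [7].
- *Wasserstein balls* $\{P:W_p(P,\nu)\le\theta\}$ with $1\le p<\infty$, $\theta>0$ and any centre $\nu$ on $\Xi$. Take $\psi(\zeta,\xi)=\|\xi-\zeta\|^p-\theta^p$ and $\xi^0=\zeta$. These sets are tight by Markov's inequality.
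- *Intersections* of such a ball with a convex moment set that has a member at distance less than $\theta$ from $\nu$.

**Theorem 3.1 (Linear isoperimetric inequality)** *Let $\mathcal P$ be tight and convexly constrained. For every $\beta\in(0,1)$ there are $c,C>0$ such that*

$$
\omega_\beta(\delta)\le C\delta\qquad\text{for }0\le\delta\le c.\tag{3.11}
$$

The proof interpolates between two admissible pairs. It uses displacement interpolation in the sense of McCann [15] on one event, and ordinary mixing on its complement.

**Proof.** We proceed in three steps.

Step 1. We fix the constants. Let $\tau=\min\{\beta,1-\beta\}/4$, and choose compact sets $Z\subset\mathbb R^l$ and $K\subset\Xi$ with $\nu(\mathbb R^l\setminus Z)+R(K)\le\tau$. Let $M\ge0$ bound the oscillation of every $\psi_j$ on $Z\times K$. Let $\sigma>0$ satisfy $\mathbb E[\psi_j(\zeta,\xi^0)]\le-\sigma$ for all $j$. Put

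$$
\gamma=\frac{\sigma}{\sigma+M},\qquad c=\frac{\gamma\beta(1-\beta)}8<\tau .
$$

Choose a compact set $K'$ with $R(K')\le c/2$, and let $D>\operatorname{diam}K'$. We prove (3.11) with $C=D/c$.

Let $0<\delta\le c$, and let $(a,b)$ be $(\beta-\delta,\beta)$ or $(\beta,\beta+\delta)$. Suppose that $R(A)\le b$ and $R(A^r)>a$ for some $r>0$. It suffices to show that $r<D\delta/c$.

Put $B=\Xi\setminus A^r$, and take an admissible pair $(\zeta,\xi)$ with $\pi:=\Pr(\xi\in B)>a$. Since $\pi\le R(A)\le b$, we have $|\pi-\beta|\le\tau$. By gluing along $\zeta$, we may assume that $\xi^0$ is defined on the same probability space with the same $\zeta$.

Step 2. We construct an admissible pair $(\zeta,\xi')$ such that

$$
\Pr(\xi\notin B,\ \xi'\in B)\ge2c,\qquad\Pr(\|\xi-\xi'\|>D)\le c.\tag{3.12}
$$

Let $(\bar\zeta,\bar\xi)$ be an independent copy of $(\zeta,\xi)$. Set $\tilde\xi=\bar\xi$ if both pairs lie in $Z\times K$, and $\tilde\xi=\xi$ otherwise. This event is symmetric in the two pairs, so $\tilde\xi$ has the law of $\xi$. Moreover, $\psi_j(\zeta,\tilde\xi)\le\psi_j(\zeta,\xi)+M$.

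Using an independent coin, set $\xi'=\tilde\xi$ with probability $\gamma$, and $\xi'=\xi^0$ otherwise. Then $\mathbb E[\phi_i(\xi')]\le0$ and

$$
\mathbb E[\psi_j(\zeta,\xi')]\le\gamma M-(1-\gamma)\sigma=0,
$$

so $(\zeta,\xi')$ is admissible. By independence,

$$
\Pr(\xi\notin B,\ \xi'\in B)\ge\gamma(1-\pi-\tau)(\pi-\tau)\ge\gamma\cdot\frac{1-\beta}2\cdot\frac\beta2=2c .
$$

Each of $\xi$ and $\xi'$ lies outside $K'$ with probability at most $c/2$. This gives the second inequality in (3.12).

Step 3. Let $t=\min\{1,r/D\}$ and $E=\{\xi\in B,\ \|\xi-\xi'\|\le D\}$. On $E$, set $\eta=(1-t)\xi+t\xi'$. Outside $E$, use another independent coin to set $\eta=\xi'$ with probability $t$, and $\eta=\xi$ otherwise. By convexity, $\eta\in\Xi$ and

$$
\mathbb E[\psi_j(\zeta,\eta)]\le(1-t)\mathbb E[\psi_j(\zeta,\xi)]+t\,\mathbb E[\psi_j(\zeta,\xi')]\le0 .
$$

The same holds for each $\phi_i$. Hence the law of $\eta$ belongs to $\mathcal P$.

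We bound $\Pr(\eta\notin A)$ from below on three disjoint events.

- On $E$ we have $\|\eta-\xi\|\le r<d(\xi,A)$, so $\eta\notin A$.
- The event $\{\xi\in B\}\setminus E$ has probability at most $c$. On it, $\eta\notin A$ with conditional probability at least $1-t$.
- The event $\{\xi\notin B,\ \xi'\in B\}$ has probability at least $2c$. On it, $\eta\notin A$ with conditional probability at least $t$.

The first two events together have probability $\pi$. Therefore

$$
b\ge\Pr(\eta\notin A)\ge\pi-tc+2tc>a+tc .
$$

Thus $t<\delta/c\le1$. It follows that $t=r/D$ and $r<D\delta/c$. ■

### 3.2 Sharp constants for moment sets and Wasserstein balls

For moment sets the modulus is controlled by the dispersion alone. The proof merges pieces of mass at their barycentre, an operation studied under the name of fusion by Elton and Hill [5].

**Theorem 3.2 (Convex moment sets)** *Let $\mathcal P$ be a convex moment set and let $1\le p<\infty$. Suppose that*

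$$
G_p:=\sup_{P\in\mathcal P}\Big(\iint\|\xi-\xi'\|^p\,P(d\xi)P(d\xi')\Big)^{1/p}<\infty .
$$

*Then, for $0<a<b<1$,*

$$
\omega(a,b)\le\frac{b-a}{b}\cdot\frac{G_p}{(2a(1-a))^{1/p}} .\tag{3.13}
$$

*For every $a$, $b$ and $p$, equality holds for some convex moment set with $G_p>0$.*

**Proof.** Suppose that $R(A)\le b$, and that $P(\Xi\setminus A^r)>a$ for some $r>0$ and $P\in\mathcal P$. Write $P=aP_1+(1-a)P_2$, where $P_1$ is $P$ conditioned on $\Xi\setminus A^r$ and $P_2$ is a probability measure. Let $w\in\Xi$ be the mean of $P_2$, which exists because $G_p<\infty$.

For measurable $u\ge0$ with $a\mathbb E_{P_1}[u]\le1-a$, define a probability measure $Q_u$ by

$$
\int h\,dQ_u=a\,\mathbb E_{P_1}\Big[(1+u(\xi))\,h\Big(\frac{\xi+u(\xi)w}{1+u(\xi)}\Big)\Big]+\big(1-a-a\mathbb E_{P_1}[u]\big)h(w).
$$

For $h=\phi_i$, convexity bounds the right-hand side by $a\mathbb E_{P_1}[h]+(1-a)h(w)\le\mathbb E_P[h]$. Hence $Q_u\in\mathcal P$.

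We must have $w\in A$, since otherwise $Q_0(\Xi\setminus A)=1>b$. Consequently $\ell(\xi):=\|\xi-w\|>r$ for $P_1$-almost every $\xi$. Let $\bar u=r/(\ell-r)$. If $u\le\bar u$, the point $(\xi+uw)/(1+u)$ is within distance $r$ of $\xi$, and so it lies outside $A$. Thus

$$
b\ge Q_u(\Xi\setminus A)\ge a(1+\mathbb E_{P_1}[u]).
$$

If $a\mathbb E_{P_1}[\bar u]>1-a$, truncating and scaling $\bar u$ would give $u\le\bar u$ with $a\mathbb E_{P_1}[u]=1-a$, and then $b\ge1$. So we may take $u=\bar u$. With $\bar\ell=\mathbb E_{P_1}[\ell]$, Jensen's inequality gives

$$
b\ge a\,\mathbb E_{P_1}\Big[\frac{\ell}{\ell-r}\Big]\ge\frac{a\bar\ell}{\bar\ell-r},
$$

that is, $r\le(1-a/b)\bar\ell$. Another application of Jensen's inequality gives

$$
\bar\ell^{\,p}\le\iint\|\xi-\xi'\|^p\,P_1(d\xi)P_2(d\xi')\le\frac{G_p^p}{2a(1-a)} .
$$

This proves (3.13).

For equality, let $\mathcal P$ consist of all laws on $\Xi=[0,1]$ with mean $a$. On $[0,1]^2$ we have $|s-t|^p\le s+t-2st$, with equality at the corners, so $G_p^p=2a(1-a)$. Markov's inequality gives $R([0,a/b])\le b$, while two-point laws show that $R([0,t])>a$ for every $t<1$. Hence $\omega(a,b)\ge1-a/b$. ■

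For Wasserstein balls we use the known principle that a worst-case distribution moves the mass nearest to the unsafe region first [1, 2].

**Theorem 3.3 (Wasserstein balls)** *Let $\Xi$ be convex and $\mathcal P=\{P:W_p(P,\nu)\le\theta\}$, where $\nu$ is a probability measure on $\Xi$, $1\le p<\infty$ and $\theta>0$. Let $0<a<b<1$. Suppose that $T\in(0,\infty)$ satisfies one of the following: (a) $T\ge\operatorname{diam}\Xi$; (b) $T\ge\operatorname{diam}K+\theta(2/a)^{1/p}$ for a compact $K\subset\Xi$ with $\nu(K)\ge\max\{b,1-a/2\}$. Then*

$$
\omega(a,b)\le T\Big[1-\big(1+(b-a)(T/\theta)^p\big)^{-1/p}\Big]\le\frac{T^{p+1}}{p\,\theta^p}(b-a).\tag{3.14}
$$

*If $(\theta/T)^p\le a$, the first inequality is an equality for some centre on $\Xi=[0,T]$.*

**Proof.** Suppose that $R(A)\le b$ and $R(A^r)>a$. Let $\ell=d(\cdot,\Xi\setminus A^r)$, and let $\ell^*$ be the quantile function of $\ell(\zeta)$ for $\zeta\sim\nu$. We claim that

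$$
\int_0^a\ell^*(s)^p\,ds\le\theta^p\le\int_0^b(\ell^*(s)-r)_+^p\,ds.\tag{3.15}
$$

Moving mass $a$ into $\Xi\setminus A^r$ costs at least the left-hand integral. This gives the first inequality.

For the second, convexity of $\Xi$ implies $d(\zeta,\Xi\setminus A)\le(\ell(\zeta)-r)_+$. If the inequality failed, there would be $b'\in(b,1)$ and $\epsilon>0$ with

$$
\int_0^{b'}\big((\ell^*(s)-r)_++\epsilon\big)^p\,ds\le\theta^p .
$$

Take the mass $b'$ of $\nu$ on which $\ell$ is smallest. Send each of its points $\zeta$ to the first point of a fixed dense sequence in $\Xi\setminus A$ that lies within $(\ell(\zeta)-r)_++\epsilon$. The resulting law belongs to $\mathcal P$, which contradicts $R(A)\le b$.

Next, $\ell^*\le T$ on $(0,b)$. This is clear in case (a). In case (b), $\ell^*\ge\min_K\ell$ on $(a/2,a)$, so (3.15) yields $\min_K\ell\le\theta(2/a)^{1/p}$. Since $\nu(K)\ge b$ and $\ell$ is 1-Lipschitz, we get $\ell^*\le\max_K\ell\le T$ on $(0,b)$.

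It now follows from (3.15) that $r<T$. Since $(\ell^*-r)_+\le(1-r/T)\ell^*$ on $(0,b)$, we obtain

$$
\theta^p\le(1-r/T)^p\big(\theta^p+(b-a)T^p\big).
$$

Solving for $r$ and using $1-(1+y)^{-1/p}\le y/p$ gives (3.14).

For equality, let $\nu$ put mass $a-(\theta/T)^p$ at $T$ and the rest at $0$. For $0<t<T$,

$$
R([0,t])=\min\{1,\ a-(\theta/T)^p+(\theta/t)^p\}>a .
$$

This equals $b$ at $t=T(1+(b-a)(T/\theta)^p)^{-1/p}$, so $\omega(a,b)\ge T-t$ for that value of $t$. ■

### 3.3 Ambiguity sets without convex structure

The next result locates the gaps of two other classes of ambiguity sets.

**Proposition 3.1 (Criteria for a gap)** *(i) If $\mathcal P$ is weakly compact and each of its members has connected support, then $\mathcal P$ has no gap.*

*(ii) Let $\Xi$ be compact, let $\Phi:\Xi\to\mathbb R^q$ be continuous, and let $\mathcal P=\{P:\mathbb E_P[\Phi]\le0\}$. Suppose that $\mathbb E_{P_0}[\Phi]<0$ for some $P_0$. Then $\mathcal P$ has a gap at $\beta$ if and only if there are $\lambda\in\mathbb R^q_+$, $P\in\mathcal P$ and a compact set $V$ with $P(V)=\beta$ such that $h:=\beta+\lambda^T\Phi$ is nonnegative on $\Xi$ and every point of $V$ is a local minimizer of $h$ with value $1$.*

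**Proof.** In both parts $\mathcal P$ is weakly compact. Suppose that $R(A)=R(A^s)=\beta$, and let $V_0=\{\xi\in\Xi:d(\xi,A)\ge s\}$. The map $P\mapsto P(V_0)$ is weakly upper semicontinuous, so some $P\in\mathcal P$ satisfies

$$
P(V_0)=P(\Xi\setminus A)=\beta .
$$

The support of $P$ lies in $A\cup V_0$ and meets both of these disjoint closed sets. This proves (i).

In the setting of (ii), the Slater condition provides a multiplier $\lambda\ge0$ such that $Q(\Xi\setminus A)-\lambda^T\mathbb E_Q[\Phi]\le\beta$ for every probability measure $Q$. Applying this to point masses gives $h\ge\mathbb I_{\Xi\setminus A}$. Since $\mathbb E_P[h]\le\beta$, equality holds $P$-almost everywhere. The set $V=V_0\cap\{h=1\}$ has the required properties.

Conversely, given $\lambda$, $P$ and $V$, we have $h\ge1$ on a relatively open set $B\supset V$. Then $Q(B)\le\mathbb E_Q[h]\le\beta$ for all $Q\in\mathcal P$. For $A=\Xi\setminus B$ and small $s>0$, the set $A^s$ misses $V$. Hence $\beta\le R(A^s)\le R(A)\le\beta$. ■

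Connectedness of the support plays a similar role in the $L^\infty$ transport estimates of Jylhä and Rajala [13].

**Example 3.1** Let $\Xi=[0,1]$ and $\Phi(\xi)=\min\{2\xi,1\}-\beta$. Part (ii) applies with $\lambda=1$, $V=\{1\}$ and the Bernoulli law with mean $\beta$, so there is a gap at $\beta$. Thus convexity of the moment functions cannot be dropped from Theorem 3.1, even under a Slater condition.

## 4 Convergence analysis

### 4.1 Arbitrary constraint functions

We first record what holds without the expansion condition. The argument is standard, and the removal of continuity of $v$ is not new; see [21].

**Proposition 4.1** *Let $\{\mathcal P_N\}$ be an approximating sequence.*

*(i) $\mathbb D(\mathcal F_N,\mathcal F)\to0$.*

*(ii) If $d(\bar x,\mathcal F_N)\to0$ for some $\bar x\in S$, then $\vartheta_N\to\vartheta$ and $\mathbb D(S_N,S)\to0$. This is the case if $r_N=0$ for all $N$ and (1.2) holds.*

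*If (1.2) fails, then there is a sequence with $\mathbb H_{TV}(\mathcal P_N,\mathcal P)\to0$ and $\liminf_N\vartheta_N>\vartheta$.*

**Proof.** Part (i). Let $x_N\in\mathcal F_N$ converge to $x$ along a subsequence. By continuity of $g$, a point lying in infinitely many of the corresponding sets $H(x_N)^{r_N}$ lies in $H(x)$. By Fatou's lemma and (2.6), every $P\in\mathcal P$ satisfies

$$
P(H(x))\ge\limsup_NP(H(x_N)^{r_N})\ge1-\beta .
$$

So $x\in\mathcal F$, and (i) follows from compactness of $X$.

Part (ii). The hypothesis gives $\limsup_N\vartheta_N\le\vartheta$. By (i), every cluster point of a sequence $x_N\in S_N$ is feasible, and hence optimal. Both limits follow. If $r_N=0$, then (2.7) with $A=H(x)$ shows that each $x\in\mathcal F^s$ eventually belongs to $\mathcal F_N$. Thus $d(\bar x,\mathcal F_N)\to0$ for all $\bar x\in\operatorname{cl}\mathcal F^s$.

For the last claim, let $\mathcal P_N$ consist of all mixtures $(1-1/N)P+Q/N$ with $P\in\mathcal P$ and $Q$ arbitrary. Then $\mathcal F_N\subset\mathcal F^s$. If (1.2) fails, the infimum of $f$ over the compact set $\operatorname{cl}\mathcal F^s$ exceeds $\vartheta$. ■

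By Lemma 2.1(i), this proposition contains [7, Theorem 4.3]. It also shows that (1.2) is necessary for stability under all total variation perturbations. What remains is to determine when (1.2) holds and how large the errors are.

### 4.2 Error bounds for MPDRCC$_N$

As in [18], we measure the conditioning of the objective by a growth function. Here we use

$$
\Psi(\epsilon):=\sup\{d(x,S):\ x\in\mathcal F,\ f(x)\le\vartheta+\epsilon\}.
$$

By compactness, $\Psi(\epsilon)\to0$ as $\epsilon\downarrow0$.

**Theorem 4.1 (Quantitative stability of MPDRCC (1.1))** *Assume: (a) the expansion condition holds on $U$ with constants $\kappa$ and $r_0$; (b) $\mathcal P_N$ is an $(r_N,\delta_N)$-approximation of $\mathcal P$ with $\delta_N<\min\{\beta,1-\beta\}$; (c) the number*

$$
\rho_N:=r_N+\omega_\beta(\delta_N)\tag{4.16}
$$

*is finite and at most $r_0$. Then*

*(i) $\mathbb D(\mathcal F_N\cap U,\mathcal F)\le\kappa\rho_N$ and $\mathbb D(\mathcal F\cap U,\mathcal F_N)\le\kappa\rho_N$. In particular, $\mathbb H(\mathcal F_N,\mathcal F)\le\kappa\rho_N$ if $U=X$.*

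*If in addition $f$ is $L$-Lipschitz on $X$ and $S\cup S_N\subset U$, then*

*(ii) $|\vartheta_N-\vartheta|\le L\kappa\rho_N$;*

*(iii) $\mathbb D(S_N,S)\le\kappa\rho_N+\Psi(2L\kappa\rho_N)$.*

*The inclusion $S_N\subset U$ holds for all large $N$ if $U$ is a neighbourhood of $S$ in $X$ and $\delta_N,\rho_N\to0$.*

**Proof.** Part (i). Write $w=\omega_\beta(\delta_N)$. For $x\in U$, let $x'$ be given by (2.8) with $r=\rho_N$, so that $\|x'-x\|\le\kappa\rho_N$.

If $x\in\mathcal F_N$, then $R(H(x)^{r_N})\le\beta+\delta_N$ by (2.6). By (2.5),

$$
R(H(x'))\le R\big((H(x)^{r_N})^w\big)\le\beta ,
$$

so $x'\in\mathcal F$.

If $x\in\mathcal F$, then $A=H(x)^w$ satisfies $R(A)\le\beta-\delta_N$ by (2.5). Since $A^{r_N}\subset H(x')$, inequality (2.7) gives $x'\in\mathcal F_N$.

Parts (ii) and (iii). Applying (i) to a point of $S$ shows that $S_N\ne\emptyset$ and $\vartheta_N\le\vartheta+L\kappa\rho_N$. For $x\in S_N$, the point $x'\in\mathcal F$ satisfies

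$$
\vartheta\le f(x')\le\vartheta_N+L\kappa\rho_N\le\vartheta+2L\kappa\rho_N .
$$

This proves (ii). It also gives $d(x',S)\le\Psi(2L\kappa\rho_N)$, which proves (iii).

The final assertion follows from (i) and Proposition 4.1(ii). ■

Combining Theorems 3.1 and 4.1 gives our main conclusion.

**Corollary 4.1 (Lipschitz stability at every risk level)** *Let $\mathcal P$ be tight and convexly constrained, let $\beta\in(0,1)$, let $f$ be Lipschitz on $X$, and let the expansion condition hold near $S$. Let $\mathcal P_N$ be any ambiguity sets such that*

$$
\Delta_N:=\min\{\mathscr H(\mathcal P_N,\mathcal P),\ \mathbb H_{Pr}(\mathcal P_N,\mathcal P)\}\to0 .
$$

*Then there is a constant $C$ such that, for all large $N$,*

$$
|\vartheta_N-\vartheta|\le C\Delta_N,\qquad\mathbb D(S_N,S)\le C\Delta_N+\Psi(C\Delta_N).
$$

*If the expansion condition holds on $X$, then also $\mathbb H(\mathcal F_N,\mathcal F)\le C\Delta_N$ for all large $N$.*

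**Proof.** By Lemma 2.1, $\mathcal P_N$ is an $(\epsilon,\epsilon)$-approximation of $\mathcal P$ for every $\epsilon>\Delta_N$. Apply Theorem 4.1 together with (3.11), and let $\epsilon\downarrow\Delta_N$. ■

### 4.3 Optimality of the bounds and of the conditions

For a nonempty closed set $A\subset\Xi$ and $T>0$, consider the test problem

$$
X=[0,T],\qquad f(x)=x,\qquad g(x,\xi)=(1-x/T)\,d(\xi,A)-x .\tag{4.17}
$$

By Proposition 2.1(i) with $x_0=\sigma=T$, it satisfies the expansion condition globally with $\kappa=1$. Moreover, for $s\ge0$,

$$
H(0)=A,\qquad H(x)\subset A^s\quad\text{for }x\le s_T:=\frac{sT}{s+T}.\tag{4.18}
$$

**Theorem 4.2 (Exact worst-case error)** *(i) For every ambiguity set $\mathcal P$ and every $0<\delta<\min\{\beta,1-\beta\}$,*

$$
\sup|\vartheta(\mathcal Q)-\vartheta|=\sup\mathbb H(\mathcal F(\mathcal Q),\mathcal F)=\omega_\beta(\delta).
$$

*The suprema run over all $\mathcal Q$ with $\mathbb H_{TV}(\mathcal Q,\mathcal P)\le\delta$, and over all feasible problems $(X,f,g)$ in which $f$ is 1-Lipschitz and the expansion condition holds globally with $\kappa=1$.*

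*(ii) Let $\Xi$ be convex, fix $X$ and $g$, and let $\bar x\in X$ satisfy $H(\bar x)\ne\emptyset$. There is an ambiguity set $\mathcal P$ with $\bar x\in\mathcal F$ and $\omega(a,b)\le b-a$ for all $0<a\le b<1$ that has the following property. For every $\delta\in(0,\beta)$, some $\mathcal Q$ with $\mathbb H_{TV}(\mathcal Q,\mathcal P)\le\delta$ satisfies*

$$
\mathcal F(\mathcal Q)=\{x\in X:H(\bar x)^\delta\subset H(x)\}.
$$

In part (ii), the estimate $d(\bar x,\mathcal F(\mathcal Q))\le\kappa\delta$ is precisely (2.8) at $\bar x$ with $r=\delta$. Thus, for small radii, the expansion condition is necessary if Theorem 4.1(i) is to hold for all ambiguity sets.

**Proof.** Part (i). Theorem 4.1 bounds both suprema by $\omega_\beta(\delta)$, and the first is at most the second. Let $0\le s<\omega_\beta(\delta)$. There are two cases.

If $s<\omega(\beta-\delta,\beta)$, take a closed $A$ with $R(A)\le\beta$ and $R(A^s)>\beta-\delta$. Form $\mathcal Q$ by moving, in each $P\in\mathcal P$, the mass $\min\{\delta,P(A^s)\}$ from $A^s$ to a fixed point of $\Xi\setminus A^s$. Then $R_{\mathcal Q}(A^s)>\beta$. By (4.18), problem (4.17) has $\vartheta=0$ and $\vartheta(\mathcal Q)\ge s_T$.

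If $s<\omega(\beta,\beta+\delta)$, take a closed $A$ with $R(A)\le\beta+\delta$ and $R(A^s)>\beta$. Move the mass $\min\{\delta,P(\Xi\setminus A)\}$ from $\Xi\setminus A$ to a fixed point of $A$. Then $R_{\mathcal Q}(A)\le\beta$, so $\vartheta(\mathcal Q)=0$ and $\vartheta\ge s_T$.

Now let $T\to\infty$ and then $s\uparrow\omega_\beta(\delta)$.

Part (ii). Put $A=H(\bar x)$ and

$$
\mathcal P=\{P:\ P(\Xi\setminus A^t)\le(\beta-t)_+\text{ for all }t\ge0\}.
$$

Let $V\subset\Xi$ be closed. If $V\not\supset A$, then $R(V)=1$, because every point mass in $A$ belongs to $\mathcal P$.

If $V\supset A$, let $t(V)=\inf_{z\in\Xi\setminus V}d(z,A)$. By convexity of $\Xi$, we have $t(V)\ge t$ if and only if $A^t\subset V$. We claim that

$$
R(V)=(\beta-t(V))_+ .
$$

The upper bound follows from the definition of $\mathcal P$. For the lower bound, put mass $(\beta-d(z,A))_+$ at a point $z\notin V$ and the remaining mass in $A$.

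In particular, $\bar x\in\mathcal F$. Convexity also gives $t(V^r)\ge t(V)+r$, and hence $\omega(a,b)\le b-a$.

Let $\mathcal Q$ consist of all laws within total variation distance $\delta$ of a member of $\mathcal P$. Then $R_{\mathcal Q}(V)=\min\{1,R(V)+\delta\}$ for $V\ne\Xi$. Therefore $R_{\mathcal Q}(V)\le\beta$ if and only if $A^\delta\subset V$. ■

The qualitative question also has an exact answer.

**Theorem 4.3 (Characterization of stable ambiguity sets)** *Let $\mathcal P$ be tight and $\beta\in(0,1)$. The following are equivalent.*

*(a) $\mathcal P$ has no gap at $\beta$.*

*(b) $\omega_\beta(\delta)\to0$ as $\delta\downarrow0$.*

*(c) For every feasible problem satisfying the expansion condition near $S$, and every approximating sequence, $\vartheta_N\to\vartheta$ and $\mathbb D(S_N,S)\to0$.*

*(d) Every feasible problem satisfying the expansion condition near $S$ satisfies (1.2).*

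**Proof.** Assume (a), and suppose that (b) fails. Then there are $s>0$, $\delta_j\downarrow0$ and closed sets $A_j$ with

$$
R(A_j)\le\beta+\delta_j,\qquad R(A_j^{2s})>\beta-\delta_j .
$$

Every sequence of closed sets in $\mathbb R^k$ has a subsequence converging in the Painlevé–Kuratowski sense to a closed, possibly empty, set [17, Theorem 4.18]. So we may assume that $A_j\to A$. A point lying in infinitely many $A_j$ lies in $A$, and Fatou's lemma gives $R(A)\le\beta$.

By (a), $R(A^s)=\beta-2\epsilon$ for some $\epsilon>0$. Choose a compact $K$ with $R(K)\le\epsilon$. The 1-Lipschitz functions $d(\cdot,A_j)$ tend to zero pointwise, and hence uniformly, on the compact set $A\cap K^s$. Therefore $A^s\cap K\subset A_j^{2s}$ for large $j$. This gives $R(A_j^{2s})\le\beta-\epsilon$, a contradiction.

Statement (b) implies (c) by Theorem 4.1(i) and Proposition 4.1(ii). Statement (c) implies (d) by the last claim of Proposition 4.1.

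Finally, suppose that $R(A)=R(A^s)=\beta$ with $s>0$. By (4.18), problem (4.17) has $S=\{0\}$ and $\mathcal F^s\subset(s_T,T]$, so (1.2) fails. Thus (d) implies (a). ■

## 5 Approximations of the ambiguity set

We now estimate the number $\rho_N$ in (4.16) for specific approximation schemes. Under the expansion condition, Theorem 4.1 converts these estimates into error bounds. Put $\bar\delta=\frac12\min\{\beta,1-\beta\}$. For a convex moment set, (3.13) implies

$$
\omega_\beta(\delta)\le\frac{G_p\,\delta}{\beta\,(\beta(1-\beta))^{1/p}}\qquad\text{for }0\le\delta\le\bar\delta.\tag{5.19}
$$

### 5.1 Mean-absolute deviation ambiguity set

Let $\Xi=\mathbb R^k$ and

$$
\mathcal P=\{P:\mathbb E_P[\xi]=\mu,\ \mathbb E_P[|\xi-\mu|]\le\alpha\},
$$

where the absolute value is taken componentwise and $\alpha>0$. Define $\mathcal P_N$ in the same way with estimates $\mu_N$ and $\alpha_N\ge0$. In [7], continuity of $v$ for this set is verified through a dual formulation for linear constraints. No such step is needed here.

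**Proposition 5.1** *Suppose that $\delta_N:=\max_i|\alpha_{N,i}-\alpha_i|/\max\{\alpha_{N,i},\alpha_i\}\le\bar\delta$. Then $\mathcal P_N$ is a $(\|\mu_N-\mu\|,\delta_N)$-approximation of $\mathcal P$, and*

$$
\rho_N\le\|\mu_N-\mu\|+\frac{2\sum_i\alpha_i}{\beta^2(1-\beta)}\,\delta_N .
$$

**Proof.** Let $\xi$ have its law in $\mathcal P$, and let $\chi$ be an independent Bernoulli variable with mean $1-\delta_N$. Since $(1-\delta_N)\alpha\le\alpha_N$, the law of $\xi'=\mu_N+\chi(\xi-\mu)$ lies in $\mathcal P_N$. Moreover, $\|\xi'-\xi\|=\|\mu_N-\mu\|$ when $\chi=1$. The same construction works from $\mathcal P_N$ to $\mathcal P$. Apply Lemma 2.1(ii), and then (5.19) with $G_1\le2\sum_i\alpha_i$. ■

### 5.2 Mean-variance ambiguity set

Let $\Xi=\mathbb R^k$ and

$$
\mathcal P=\{P:\mathbb E_P[\xi]=\mu,\ \operatorname{Cov}_P(\xi)\preceq\Sigma\}.
$$

Define $\mathcal P_N$ with $\mu_N$ and $\Sigma_N$. Both matrices are positive semidefinite and may be singular.

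Requiring the covariance to equal $\Sigma$ does not change $R$. Indeed, a law in $\mathcal P$ with covariance $\Sigma'$ can be mixed, with arbitrarily small weight $\epsilon$, with a normal law of mean $\mu$ and covariance $(\Sigma-(1-\epsilon)\Sigma')/\epsilon$. So the next result covers both versions in [7].

**Proposition 5.2** *Let $C_\Sigma=\big(2\operatorname{tr}\Sigma/(\beta^3(1-\beta))\big)^{1/2}$ and $0\le\delta_N\le\bar\delta$.*

*(i) If $(1-\delta_N)\Sigma\preceq\Sigma_N$ and $(1-\delta_N)\Sigma_N\preceq\Sigma$, one may take $\rho_N\le\|\mu_N-\mu\|+C_\Sigma\delta_N$.*

*(ii) If $\delta_N=\|\Sigma_N^{1/2}-\Sigma^{1/2}\|_F^{2/3}$, where $\|\cdot\|_F$ is the Frobenius norm, one may take $\rho_N\le\|\mu_N-\mu\|+(1+C_\Sigma)\delta_N$.*

**Proof.** We have $G_2^2\le2\operatorname{tr}\Sigma$, so $\omega_\beta(\delta_N)\le C_\Sigma\delta_N$ by (5.19). Part (i) follows from the coupling used for Proposition 5.1.

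For (ii), a vector with law in $\mathcal P$ can be written, using the pseudoinverse of $\Sigma^{1/2}$, as $\xi=\mu+\Sigma^{1/2}\eta$ with $\mathbb E[\eta]=0$ and $\mathbb E[\eta\eta^T]\preceq I$. The law of $\xi'=\mu_N+\Sigma_N^{1/2}\eta$ lies in $\mathcal P_N$, and

$$
\mathbb E\|(\Sigma_N^{1/2}-\Sigma^{1/2})\eta\|^2\le\delta_N^3 .
$$

By Markov's inequality and symmetry, Lemma 2.1(ii) applies with $r_N=\|\mu_N-\mu\|+\delta_N$. ■

**Example 5.1** The exponent $2/3$ cannot be improved. Let $k=2$, $\mu=\mu_N=0$, $\Sigma=\operatorname{diag}(\beta,0)$ and $\Sigma_N=\operatorname{diag}(\beta,\epsilon_N^2)$ with $\epsilon_N\downarrow0$. Take $X=[0,1]$, $f(x)=x$ and

$$
g(x,\xi)=\big((1-x)|\xi_1|-1,\ (1-x)|\xi_2|-x\big).
$$

Proposition 2.1(i) applies with $x_0=1$, and $\vartheta=0$ by Chebyshev's inequality.

Symmetric pairs of atoms on the two axes, placed just outside $H(x)$, show that

$$
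R_{\mathcal P_N}(H(x))\ge\min\{1,\ (1-x)^2(\beta+\epsilon_N^2/x^2)\}\qquad\text{for }0<x<1,
$$

and that $R_{\mathcal P_N}(H(0))=1$. A feasible $x\le1/2$ therefore satisfies $\epsilon_N^2/(4x^2)\le2\beta x$. Hence

$$
\vartheta_N\ge\tfrac12\min\{1,\ (\epsilon_N^2/\beta)^{1/3}\}.
$$

Together with Proposition 5.2(ii), this shows that $\vartheta_N-\vartheta$ has exact order $\epsilon_N^{2/3}$. Here $\mathscr H(\mathcal P_N,\mathcal P)\ge1-\beta$ for all $N$, so [7, Theorem 4.3] does not apply.

### 5.3 Wasserstein ambiguity set

Let $\mathcal P$ be the ball of Theorem 3.3, and let $\mathcal P_N$ be the ball with centre $\nu_N$ on $\Xi$ and radius $\theta_N\ge0$. Choose a compact $K\subset\Xi$ with $\nu(K)\ge\max\{(1+\beta)/2,\ 1-\beta/4\}$, and put $T=\operatorname{diam}K+\theta(4/\beta)^{1/p}$.

**Proposition 5.3** *Let $\epsilon_N=W_p(\nu_N,\nu)+|\theta_N-\theta|$. If $p\epsilon_N/\theta\le\bar\delta$, one may take $\rho_N\le(T/\theta)^{p+1}\epsilon_N$.*

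**Proof.** Every $Q\in\mathcal P_N$ satisfies $W_p(Q,\nu)\le\theta+\epsilon_N$. Hence $\lambda Q+(1-\lambda)\nu\in\mathcal P$ for $\lambda=(\theta/(\theta+\epsilon_N))^p$, and $1-\lambda\le p\epsilon_N/(\theta+\epsilon_N)$. Exchanging the two balls and using $\theta_N+\epsilon_N\ge\theta$, we obtain $\mathbb H_{TV}(\mathcal P_N,\mathcal P)\le p\epsilon_N/\theta$. Now take $r_N=0$ and $\delta_N=p\epsilon_N/\theta$, and apply (3.14). ■

The centre $\nu$ is arbitrary here. It may be discrete, have unbounded support, or itself have a gap at $\beta$.

### 5.4 KL-divergence ambiguity set

For the set $\{P:\mathbb D_{KL}(P\|\nu)\le\theta\}$ with $\theta>0$, the robust constraint is equivalent to $\nu(H(x))\ge1-\beta'$, where $\beta'\in(0,\beta)$ depends only on $\beta$ and $\theta$ [12]. Our results therefore apply to the singleton $\{\nu\}$ at level $\beta'$.

Suppose that $\nu$ has connected support and that the expansion condition holds near $S$. Keep $\theta$ fixed, and replace $\nu$ by any centres $\nu_N$ that converge weakly to $\nu$. Then Lemma 2.1(ii), Proposition 3.1(i) and Theorem 4.3 give $\vartheta_N\to\vartheta$ and $\mathbb D(S_N,S)\to0$. Neither $\nu$ nor $\nu_N$ needs to have a density.
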